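# Identifying Objects by Description in Class-Based Representation Formalisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of a class-based schema may contain distinct objects that no description tells apart. We study reasoning over the models in which this does not happen, which we call identifiable. Knowledge bases and descriptions are written in $\mathcal{ALCQI}$, an extension of the logic ALUNI of Calvanese, Lenzerini, and Nardi. If descriptions may use every role and its inverse, concept consistency and subsumption over finite identifiable models are EXPTIME-complete, with numbers in binary. If inverse roles occur neither in the input nor in the descriptions, the complexity is the same, and finite and unrestricted reasoning coincide. If descriptions may use every role and inverse role except the inverse of one designated role, finite reasoning is undecidable. This holds already for ALUNI knowledge bases whose number restrictions use only 0 and 1.

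## 1. Introduction

Frame systems, semantic data models, and object-oriented data models all treat an object as something more than its properties. Two objects may belong to the same classes, be related to objects of the same kinds, and still be different. Users, however, cannot see internal identifiers, and can refer to an object only by describing it. It is therefore natural to ask which classes of a schema can be populated so that every object has a description of its own.

Calvanese, Lenzerini, and Nardi (1999) meet a special case of this question when they translate the three families of formalisms into the description logic ALUNI. Their translation turns the tuples of a relationship into objects, and nothing prevents two such objects from having the same components. Their Lemma 4.7 shows that this is harmless. Duplicates can be removed by taking copies of a finite model and exchanging links between the copies.

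We ask what happens when duplicates are forbidden among *all* objects, two objects being duplicates if they satisfy the same descriptions. This requirement does change the consequences of a knowledge base. It differs from a key constraint because the descriptions are not fixed in advance and have unbounded depth. To our knowledge, reasoning under it has not been studied.

Descriptions are concepts of $\mathcal{ALCQI}$, and the answer depends on the roles they may use.

- If they may use all roles in both directions, finite reasoning is EXPTIME-complete (Theorem 3.9). The main step shows that random copying and exchanging turns a single irregularity in the cyclic part of a model into distinct descriptions throughout that part.
- If neither they nor the input use inverse roles, reasoning is EXPTIME-complete and finite models suffice (Theorem 4.3). This covers the knowledge bases obtained from frames and object-oriented schemata.
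- If they may use all roles except one inverse role, which the knowledge base may still use, finite reasoning is undecidable (Theorem 5.1).

Section 2 defines the problem and introduces common tools. Sections 3, 4, and 5 treat the three cases in turn. We close with related work and the questions that remain open.

## 2. Identifiable Models

### 2.1 The Description Language

A *role* is an atomic role $P$ or its inverse $P^-$. The concepts of $\mathcal{ALCQI}$ are built from atomic concepts by $\neg C$, $C\sqcap D$, and $\exists^{\geq n}R.C$, where $n\geq 1$ is written in binary. The last concept denotes the objects with at least $n$ $R$-successors in $C$. We use the usual abbreviations $\top$, $\bot$, $\sqcup$, $\forall R.C$, $\exists^{\geq n}R$, $\exists^{\leq n}R$, and $\exists^{=n}R$.

A *knowledge base* $\mathcal K=(\mathcal A,\mathcal P,\mathcal T)$ consists of finite sets of atomic concepts, atomic roles, and inclusions $C\preceq D$. All concepts are over $\mathcal A$ and $\mathcal P$. In an ALUNI knowledge base the left-hand sides are atomic. The right-hand sides use only atomic negation, $\sqcap$, $\sqcup$, $\forall R.C$, $\exists^{\geq n}R$, and $\exists^{\leq n}R$.

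### 2.2 Reasoning over Identifiable Models

**Definition 2.1** Let $\Gamma$ be a set of roles. Two objects are *$\Gamma$-equivalent* if they satisfy the same concepts among those that use only roles in $\Gamma$. An interpretation is *$\Gamma$-identifiable* if no two distinct objects are $\Gamma$-equivalent. We omit $\Gamma$ when it contains all roles, and say *forward identifiable* when $\Gamma=\mathcal P$. ∎

In a finite interpretation each equivalence class is defined by a concept. Identifiability then means that every object is the only instance of some concept.

*Consistency* over a class of models asks whether a concept $C_0$ has an instance in some model of $\mathcal K$ from that class. *Subsumption* of $C$ by $D$ is inconsistency of $C\sqcap\neg D$, so it suffices to study consistency.

**Example 2.2** Consider the knowledge base with no symbols other than those in

$$\mathtt{Course}\preceq\neg\mathtt{Student}\sqcap\forall\mathtt{enrolls}.\mathtt{Student}\sqcap\exists^{=30}\mathtt{enrolls}\sqcap\exists^{\leq0}\mathtt{enrolls}^-$$

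$$\mathtt{Student}\preceq\forall\mathtt{enrolls}^-.\mathtt{Course}\sqcap\exists^{=4}\mathtt{enrolls}^-\sqcap\exists^{\leq0}\mathtt{enrolls}.$$

The concept `Course` is finitely consistent. But all students in a model are equivalent, so `Course` is empty in every identifiable model. ∎

### 2.3 Networks and Types

It is convenient to allow parallel links. A *network* is a finite directed multigraph, possibly with loops, whose nodes carry sets of atomic concepts and whose arcs carry atomic roles. An arc from $x$ to $y$ labeled $P$ yields a *dart* $e$ from $x$ to $y$ with role $P$, and a reverse dart $\bar e$ with role $P^-$. Concepts are evaluated by counting darts. Finite interpretations are the networks in which no arc is repeated. Degrees, cycles, and connectivity refer to the underlying undirected multigraph.

An equivalence relation on nodes is *$\Gamma$-stable* if related nodes have the same atomic concepts and, for each $R\in\Gamma$, equally many $R$-darts into each class. Related nodes are then $\Gamma$-equivalent, by induction on concepts, and this also holds in infinite interpretations. In a network, $\Gamma$-equivalence is itself $\Gamma$-stable, since its classes are definable.

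A network is *locally $\Gamma$-identifiable* if distinct darts with the same source and the same role $R\in\Gamma$ never have $\Gamma$-equivalent targets.

**Lemma 2.3** *Let $\Gamma$ be $\mathcal P$ or the set of all roles, and let $\mathcal K$ and $C_0$ use only roles in $\Gamma$. If $C_0$ has an instance in a locally $\Gamma$-identifiable network satisfying $\mathcal K$, it has one in a finite $\Gamma$-identifiable model of $\mathcal K$.*

*Proof.* Take the $\Gamma$-equivalence classes as objects, and relate two classes by $P$ if a $P$-arc leads from the first to the second. Let $R\in\Gamma$. By stability and local identifiability, the $R$-darts leaving a node $x$ correspond bijectively to the $R$-successors of its class. By induction, $x$ and its class satisfy the same concepts with roles in $\Gamma$. □

Fix $\mathcal K$ and $C_0$. Let $cl$ consist of $\mathcal A$ and all subconcepts of $\mathcal K$ and $C_0$. Let $N$ be the maximum of 2 and the numbers occurring in $cl$, and put $M=N+1$. A count is *capped* when it is replaced by its minimum with $M$.

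A *type* is a subset of $cl$ that respects $\neg$, $\sqcap$, and the inclusions of $\mathcal K$. A *port* is a triple $p=(\tau,R,\tau')$ of a type, a role, and a type. Its reverse is $\bar p=(\tau',R^-,\tau)$, and $\Pi$ is the set of ports. When nodes carry types, each dart has a port.

The *profile* of a multiset of ports has an entry for each $\exists^{\geq n}R.D\in cl$. The entry is the number of ports with role $R$ and with $D$ in their last component, truncated at $N$. The multiset is *admissible* for $\tau$ if its ports begin with $\tau$ and each such concept belongs to $\tau$ exactly when its entry is at least $n$. There are exponentially many types, ports, and profiles.

Suppose the nodes of a network carry types that agree with their atomic concepts, and the ports leaving each node are admissible for its type. By induction, each node satisfies exactly the members of $cl$ in its type, so the network satisfies $\mathcal K$. Every network satisfying $\mathcal K$ has this form. We call it *marked* if some node has $C_0$ in its type.

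**Lemma 2.4** *Let a set of items be divided into finitely many kinds, each having a port and two weights in $\{0,1\}$. Prescribe a profile and two total weights, the totals being truncated at 2. The capped number of finite sets of items with these values depends only on the capped sizes of the kinds. It is computable in time polynomial in $M$ and in the numbers of kinds and profiles.*

*Proof.* The effect of selecting $j$ items of one kind depends only on $i=\min(j,N)$. For a kind of size $n$, there are $\binom ni$ such selections if $i<N$, and $\sum_{j\geq N}\binom nj$ if $i=N$. When $n\geq M$, this number is 1 for $i=0$ and at least $M$ otherwise. Intermediate values in sums and products may be capped without changing the capped result. We can therefore process the kinds one at a time, keeping a capped count for each profile and pair of totals. □

## 3. Descriptions with Inverse Roles

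In this section descriptions may use all roles. A connected model is either a tree or a cyclic part with trees attached to it. We first study the attached trees, and then the two cases.

### 3.1 Twigs and Branches

*Twigs* and *forests* are defined inductively. A forest is a finite **set** of twigs. A twig is a pair $(p,F)$ of a port $p=(\tau,R,\tau')$ and a forest $F$, such that $\bar p$ together with the ports of the members of $F$ is admissible for $\tau'$. To *attach* this twig to a node of type $\tau$, add a dart with port $p$ to a new node, and attach the members of $F$ there.

The *height* of $(p,F)$ is one more than that of $F$. The height of a forest is the largest height of a member, or 0 if it is empty. A twig is *marked* if one of its new nodes has $C_0$ in its type. Its *sort* consists of its port and whether it is marked.

The *summary* of a forest attached at type $\tau$ consists of $\tau$, the profile of its ports, and whether it has a marked member. A forest is *low* if its height is at most $h_0=2|\Pi|M$.

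**Lemma 3.1** *The capped number of twigs of each sort and each height up to an exponential bound is computable in exponential time. For each summary, the capped number of forests equals the capped number of low forests, and is computable in exponential time.*

*Proof.* For the first claim, apply Lemma 2.4 height by height. The two weights indicate whether a twig is marked and whether it has the current maximal height.

Let $c_h$ list, by sort, the capped numbers of twigs of height at most $h$. These vectors are nondecreasing, and $c_{h+1}$ is a function of $c_h$ by Lemma 2.4. They have $2|\Pi|$ entries bounded by $M$, so they are constant from $h_0$ on. Thus $c_{h_0}$ gives the capped numbers of all twigs, and Lemma 2.4 yields the second claim. □

A walk is *reduced* if no dart is immediately followed by its reverse. The *branch* of a dart $e$ is the tree of reduced walks beginning with $e$, each labeled by the port of its last dart.

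**Lemma 3.2** *In a network satisfying $\mathcal K$, let the darts $e,e'$ have the same role, equivalent sources, and equivalent targets. Then there is an isomorphism of their branches under which corresponding walks end at equivalent nodes.*

*Proof.* By stability, the darts leaving the two targets can be matched so that matched darts have the same role and equivalent targets. We may match $\bar e$ with $\bar e'$. Each remaining pair satisfies the hypothesis again, and we continue inductively. □

### 3.2 Models That Are Trees

A finite tree model is *rigid* if it has no nontrivial automorphism. Identifiable tree models are rigid. Conversely, a rigid tree model is locally identifiable, since otherwise Lemma 3.2 gives two subtrees that can be swapped.

**Proposition 3.3** *The existence of a rigid marked tree model is decidable in exponential time.*

*Proof.* Put $h_1=h_0+1$ and $H=h_1+3|\Pi|^2+2$. Take such a model of least diameter $\ell$, with a longest path $x_0,\dots,x_\ell$. We first show that $\lceil\ell/2\rceil\leq H$. Suppose otherwise.

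By rigidity, the part of the tree beyond any dart is a twig. Call $x_{h_1},\dots,x_{\ell-h_1}$ the *spine*. The path continues at its two ends into twigs $B,B'$, both of height exactly $h_1$. Describe each spine node $x_i$ by a letter $(p_i,F_i,q_i)$. Here $p_i$ and $q_i$ are the ports toward $x_{i-1}$ and $x_{i+1}$, and $F_i$ is the forest of its other twigs. Reversing the spine does not give an automorphism, so there is a *mismatch*: either $B\neq B'$, or

$$(p_i,F_i,q_i)\neq(q_{\ell-i},F_{\ell-i},p_{\ell-i})\quad\text{for some }i.$$

Conversely, consider any tree of this form with at least two spine nodes, low forests $F_i$, and a mismatch. Every longest path runs from $B$ through the whole spine to $B'$. An automorphism therefore fixes or reverses the spine, and the mismatch excludes reversal. The twigs at each node are distinct, so an automorphism fixing the spine is the identity. Such a tree is thus rigid.

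Replace each $F_i$ by a low forest with the same summary. By Lemma 3.1, two different forests can be kept different, so we can preserve a mismatch. The result is a marked model.

There are more than $3|\Pi|^2+2$ indices $i$ with $h_1\leq i<\ell/2$, each standing for the pair of positions $i,\ell-i$. Set aside at most two of them, to preserve a mismatch and an instance of $C_0$. The others form at most three intervals. One interval contains $i<j$ with $(p_i,q_{\ell-i})=(p_j,q_{\ell-j})$. Delete the letters at $i,\dots,j-1$ and at $\ell-j+1,\dots,\ell-i$. This leaves a rigid marked model of smaller diameter, a contradiction.

Viewed from its center, a rigid tree model with $\lceil\ell/2\rceil=h$ is one of the following:

- a single node, for whose type the empty multiset is admissible;
- a central arc, given by two twigs of height $h$ with mutually reverse ports;
- a central node with an admissible forest of height $h$, at least two members of which have height $h$.

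Each of these configurations is rigid, because automorphisms fix the center and cannot reverse an arc. Lemmas 2.4 and 3.1 decide whether a marked one exists with $h\leq H$. □

### 3.3 Models with Cycles

**Definition 3.4** A *star* is a triple $(\tau,F,s)$ of a type, a forest, and a multiset $s$ of at least two ports, such that $s$ together with the ports of $F$ is admissible for $\tau$. The *ports of the star* are those in $s$. The star is *marked* if $C_0\in\tau$ or $F$ has a marked member.

A *core* is a network whose nodes carry stars, such that the darts leaving each node have exactly the ports of its star. It is *marked* if one of its stars is. It is *uniform* if darts with the same port have sources with the same star, and *repetition-free* if no star has a repeated port. Its *expansion* is obtained by attaching to each node the forest of its star. ∎

The expansion of a core satisfies $\mathcal K$. For a dart $f$ of a core, let $Z(f,j,\sigma)$ count the reduced walks of length $j$ in the core that begin with $f$ and end at a node with star $\sigma$. Two darts are *separated* if these numbers differ for some $j$ and $\sigma$.

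**Lemma 3.5** *If any two distinct darts of a core with the same source and port are separated, its expansion is locally identifiable.*

*Proof.* In the expansion, the darts with finite branches are the twig darts pointing away from the core. The core nodes are exactly those with at least two infinite branches, and their stars can be read from their branches. By stability and Lemma 3.2, a node equivalent to a core node is a core node with the same star.

Suppose two distinct darts have the same source and role, and equivalent targets. Their branches are isomorphic. They are not finite, since a forest does not contain a twig twice. So both darts belong to the core and have the same port. The isomorphism of Lemma 3.2 shows that they are not separated, a contradiction. □

The next lemma is the main step. It uses the copying and exchanging operations of Calvanese et al. (1999), but makes the exchanges at random.

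**Lemma 3.6** *For every connected non-uniform core $G$ there is a core with the same set of stars in which any two distinct darts with the same source are separated.*

*Proof.* Reversing two darts that witness non-uniformity gives darts $e_1,e_2$ with the same port $p$, whose targets have different stars $\sigma_1,\sigma_2$. Let $e_i$ lead from $a_i$ to $b_i$, and let $G_i$ be a copy of $G$ without the arc of $e_i$.

*Case 1: $G$ is a cycle, of length $\ell$.* Each $G_i$ is a path from $b_i$ to $a_i$. Arrange $n$ blocks in a ring, each independently $G_1$ or $G_2$ with equal probability. Join consecutive blocks by a dart with port $p$.

The two darts at a position $x$ fail to be separated only if the cyclic sequence of stars is symmetric about $x$. One open half of the ring, starting at $x$, contains at least $n/2-3$ whole blocks. Given the other blocks, symmetry prescribes the first star of each of these. The probability of failure at some position is thus at most $n\ell\,2^{3-n/2}$, which is less than 1 for large $n$.

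*Case 2: $G$ has a node of degree at least 3,* and hence more arcs than nodes.

For every dart $f$ of $G$ there is a nonempty reduced walk $w_f$ from the target of $f$ to itself that avoids the arc of $f$. To see this, delete that arc and consider the component of the target. If the arc was not a bridge, the component has at least as many arcs as nodes. If it was a bridge, the component has an arc and at most one leaf. In both cases it contains a cycle, which $w_f$ can reach, traverse, and return from.

It follows that $f$ has a reduced continuation through any prescribed arc. For its own arc, use $fw_f\bar f$. For another arc, take a shortest walk from an endpoint of $f$ through that arc, and precede it by $f$ or by $fw_f\bar f$.

*The random core.* Form a graph $X$ from the disjoint union of $G_1$ and $G_2$ by adding a node, the *junction*, with edges to $a_1,a_2,b_1,b_2$. For every $r$, the graph $X$ has a covering $X_r$ with $2^{O(r)}$ nodes and no cycle of length at most $6r$.

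We obtain it by the method of Margulis (1982). Orient the edges of $X$ and assign to them distinct members of a basis of a free subgroup of $SL_2(\mathbb Z)$. The nodes of $X_r$ are the pairs $(x,g)$ with $g\in SL_2(\mathbb Z/q\mathbb Z)$. An edge from $x$ to $y$ with matrix $u$ joins $(x,g)$ to $(y,gu)$. A cycle of length $k$ gives a non-identity integer matrix congruent to the identity modulo $q$. Its entries are at most $c^k$ in absolute value, for an integer $c$ depending only on $X$. So $q=c^{6r}+2$ suffices.

At each copy of the junction, toss an independent fair coin. Replace the junction by two darts with port $p$: either from $a_1$ to $b_1$ and from $a_2$ to $b_2$, or from $a_1$ to $b_2$ and from $a_2$ to $b_1$. Call these darts *forward crossings* and their reverses *backward crossings*. The result is a core $G'$ with the same stars as $G$.

*Growth of walks.* There is a constant $L$, independent of $r$ and of the coins, such that every nonempty reduced walk in $G'$ has:

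1. a reduced extension by between 1 and $L$ darts that ends with a forward crossing;
2. two reduced extensions by exactly $L$ darts.

Indeed, the last dart of the walk arrives at a copy of a node of some $G_i$. It corresponds to a dart of $G$, where a crossing corresponds to $e_i$ or $\bar e_i$. A continuation in $G$ can be followed in $G'$ up to and including its first use of the arc of $e_i$. So a further crossing is reached in boundedly many steps.

That crossing arrives in some $G_j$ and corresponds to $f=e_j$ or $f=\bar e_j$. The walk $w_f$ and its reverse are two different continuations without crossings. If $f=\bar e_j$, then $w_f$ followed by $e_j$ ends with a forward crossing. All degrees are at least 2, so extensions can be prolonged to a common length. This proves (1) and (2).

*The probability of failure.* Put $r=1+mL$. Fix a node $x$ of $X_r$ that is not a junction, and two distinct edges at $x$. They become darts $f,f'$ of $G'$. A reduced walk of length at most $r$ from $x$ traces a path in the ball of radius $2r$ around $x$ in $X_r$, and this ball is a tree. Hence each junction is crossed in the last step of at most one such walk. As we reveal the walks, every new crossing therefore uses a fresh coin.

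Reveal first the walks beginning with $f'$. Then reveal those beginning with $f$, in order of length. Let $n_j$ count the latter walks of length $j\geq2$ that end with a forward crossing. This number is known once the walks of length $j-1$ are known. Condition also on the coins of the backward crossings at step $j$. Then $Z(f,j,\sigma_1)$ is a constant plus the number of heads in $n_j$ fair tosses. If $n_j>0$, it equals $Z(f',j,\sigma_1)$ with conditional probability at most $n_j^{-1/2}$.

Let $0\leq k<m$. By (2), at least $2^k$ walks of length $1+kL$ begin with $f$. By (1), some $j$ with $1+kL<j\leq1+(k+1)L$ has $n_j\geq2^k/L$. The first such $j$ is recognized before its coins are revealed. Applying the bound at these $m$ steps gives

$$\Pr[f,f'\text{ are not separated}]\leq\prod_{k=0}^{m-1}(L/2^k)^{1/2}=L^{m/2}\,2^{-m(m-1)/4}.$$

There are only $2^{O(m)}$ pairs $f,f'$. For large $m$, some outcome separates them all. □

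**Example 2.2 (cont.)** Allow a student to take four or five courses. Take five courses, two students enrolled in all of them, and for each course seven students enrolled in the other four. This model is a connected non-uniform core. By Lemmas 3.6, 3.5, and 2.3, there is a finite model in which every student and every course has a description of its own. ∎

**Proposition 3.7** *$C_0$ has an instance in a finite identifiable model of $\mathcal K$ if and only if there is a rigid marked tree model, or a connected marked core that is non-uniform or repetition-free.*

*Proof.* "⇐" A rigid tree model is locally identifiable. So is the expansion of a repetition-free core, by Lemma 3.5. For a non-uniform core, apply Lemma 3.6 and then Lemma 3.5. In each case Lemma 2.3 concludes.

"⇒" Take a connected component containing an instance of $C_0$. It is again an identifiable model. If it is a tree, it is rigid. Otherwise, delete nodes of degree 1 as long as possible. Identifiability excludes isomorphic sibling subtrees, so the deleted parts are twigs. The component is thus the expansion of a connected marked core.

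Suppose this core is uniform. Relate core nodes with the same star, and nodes at corresponding positions in their forests. The relation is stable, because the port of a core dart determines the star of its target. A repeated port would give two distinct equivalent objects. So the core is repetition-free. □

### 3.4 The Decision Procedure

**Proposition 3.8** *The existence of a connected marked core that is non-uniform or repetition-free is decidable in exponential time.*

*Proof.* For each summary keep two representative forests, or all of them if there are fewer. Lemma 3.1 tells us how many there are, and we need only names for them. In a core of the required kind, we may replace all forests by representatives while keeping two chosen stars different. So we consider only stars with representative forests.

These stars correspond bijectively to the accepting runs of an automaton of exponential size. Its first transition reads a type and a representative forest. It then reads the ports in nondecreasing order, for a fixed order on $\Pi$. Its state records the type, the profile, the last port, and the number of ports truncated at 2. A last transition accepts when there are at least two ports and the profile is admissible. We identify the initial and final states, and a *run* is a walk from this state to its first return.

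A nonempty finite multiset of stars labels a core exactly when every port occurs as often as its reverse, since the occurrences can be paired arbitrarily. Call a star *usable* if it occurs in some core.

To find the usable stars, introduce a nonnegative rational unknown for each transition. Require flow conservation at every state, and equal totals for the transitions reading $p$ and $\bar p$, for each $p$. Repeatedly delete the transitions that lie on no remaining run or that vanish in all solutions over the remaining transitions. By linear programming, this takes exponential time.

The runs of a core give a solution, so their transitions are never deleted. Conversely, let $\rho$ be a remaining run. Summing and scaling solutions gives an integer solution $y$ that is positive on all remaining transitions. For large $k$, subtracting the transition counts of $\rho$ from $ky$ leaves a positive circulation on a strongly connected graph. An Euler tour splits it into runs, which together with $\rho$ label a core. The remaining runs are therefore exactly the usable stars.

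Link two usable stars if they have a common port or mutually reverse ports, and call the connected components *families*. The stars of a connected core $G$ lie in one family. Its ports are closed under reversal. Hence its stars form the whole family unless some other usable star shares a port with one of them.

We claim that the required core exists if and only if some family has a marked star and satisfies one of the following:

- (a) two distinct stars of the family share a port;
- (b) no star of the family has a repeated port.

A non-uniform core gives (a). If the core is repetition-free and (a) fails, its stars form the whole family, which gives (b).

Conversely, take a connected core $G$ containing the marked star. Under (b) it is repetition-free. Under (a) we are done unless $G$ is uniform. In that case its stars are not the whole family, so a usable star $\sigma'$ not occurring in $G$ has the port of some dart $e$ of $G$. In a disjoint core, take a dart $e'$ with that port whose source has star $\sigma'$.

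We may assume that the arc of $e$ is not a bridge. If it is, each side contains a cycle. Take two copies of $G$, and on each side exchange the targets of the two copies of an arc lying on a cycle. This gives a connected core with the same stars, in which the copies of $e$ are not bridges.

Now exchange the targets of $e$ and $e'$. One component contains all nodes of $G$ and the source of $e'$. It is marked and non-uniform, which proves the claim.

Finally, reachability in the pruned automaton and its square determines which pairs of ports share a run. It also determines which ports occur on a marked run, twice on a run, or on two different runs. This suffices to test the condition of the claim. □

**Theorem 3.9** *Concept consistency and subsumption over the finite identifiable models of an $\mathcal{ALCQI}$ knowledge base are EXPTIME-complete, with numbers in binary. Hardness holds for ALUNI knowledge bases.*

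*Proof.* The upper bound follows from Propositions 3.3, 3.7, and 3.8.

Ordinary concept consistency in ALUNI without inverse roles is EXPTIME-hard, and this logic has the finite model property (Calvanese, 1996; Calvanese et al., 1999, Sections 3.3 and 6.2). Add to $\mathcal P$ a role that occurs in no inclusion. Any finite model becomes forward identifiable, and hence identifiable, when this role is interpreted as a path through all objects. □

Objects with printable names, such as attribute values or entities with keys, are easily included. Suppose descriptions may name the instances of an atomic concept `Key`. Add a new role `id` and the inclusion $\top\preceq\forall\mathtt{id}.\mathtt{Key}\sqcap\forall\mathtt{id}^-.\mathtt{Key}$. A path through `Key` makes every name definable. Conversely, each concept $\exists^{\geq n}R.C$ with $R\in\{\mathtt{id},\mathtt{id}^-\}$ denotes a finite set of named objects. Theorem 3.9 thus also decides whether the remaining objects can be identified through their relationships, in the manner of weak entities.

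## 4. Descriptions without Inverse Roles

We now assume that $\mathcal K$ and $C_0$ contain no inverse roles, and consider forward identifiable models. Admissibility then depends only on outgoing arcs.

Counting the available successors is not enough. The inclusion $A\preceq\exists^{=2}P\sqcap\forall P.A$ allows many instances of $A$ to have different successor sets. Yet, if there are no other symbols, all its instances are $\mathcal P$-equivalent. The procedure below has one rule for counting and one for detecting this kind of collapse.

A *supply* $\kappa$ provides $\kappa(\tau)\leq M$ *tokens* of each type $\tau$. A *choice* for $\tau$ gives, at each port $(\tau,P,\tau')$ with $P\in\mathcal P$, a *selection* of tokens of type $\tau'$. The resulting multiset of ports, called the *shape* of the choice, must be admissible for $\tau$. A selection is *proper* if it contains some but not all tokens of its type.

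A set $S$ of types is *closed* if, for each $\tau\in S$, all choices for $\tau$ have the same shape and all their proper selections have types in $S$.

Start with $\kappa(\tau)=M$ for all $\tau$, and apply these rules as long as possible:

- **(R1)** If $\tau$ has fewer than $\kappa(\tau)$ choices, lower $\kappa(\tau)$ to their number.
- **(R2)** If $\tau$ belongs to a closed set and $\kappa(\tau)>1$, lower $\kappa(\tau)$ to 1.

Lemma 2.4 counts the choices. The same dynamic programming, over multiplicities, decides whether a type has a unique shape and finds it. The largest closed set is then found by elimination. The procedure therefore takes exponential time.

**Lemma 4.1** *In every forward identifiable model, finite or infinite, the capped number of objects of type $\tau$ is at most $\kappa(\tau)$ throughout the procedure.*

*Proof.* Assume the claim holds before a step. Truncating at $N$ the port multiplicities of any object then gives the shape of a choice.

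For (R1), $\tau$ has fewer than $M$ choices. No object of type $\tau$ has a successor of a type with $M$ tokens, since selecting between 1 and $N$ of those tokens can be done in at least $M$ ways. For all other types, the objects can be injected into the tokens. Distinct objects of type $\tau$ differ in their successor sets, so they yield distinct choices.

For (R2), let $S$ be closed and let $x$ have type $\tau\in S$. At no port does $x$ have $N$ or more successors of a type with $M$ tokens, since the multiplicities $N$ and $M$ would give two shapes. So the ports of $x$ form exactly the unique shape for $\tau$. At a port with target type $\tau'\notin S$, the object $x$ has either no successors or $\kappa(\tau')<M$ of them. In the latter case these are all the objects of type $\tau'$. The relation "equal, or of the same type in $S$" is therefore $\mathcal P$-stable. Hence each type in $S$ has at most one object. □

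**Lemma 4.2** *If $\kappa(\tau)>0$ when the procedure stops, then $\tau$ is realized in a finite forward identifiable model.*

*Proof.* An *assignment* $g$ gives each token a choice for its type, with distinct choices for distinct tokens of one type. Assignments exist because (R1) does not apply.

Let $\pi$ be a partition of the tokens that refines the partition by types. The *$\pi$-pattern* of a choice records how many tokens it selects from each block, for each role. Let $g(\pi)$ be the partition by type and by the $\pi$-pattern of the assigned choice. If $\pi'$ refines $\pi$, then $g(\pi')$ refines $g(\pi)$.

*Claim.* If $g(\pi)=\pi$ and some block is not a singleton, then some type with a non-singleton block has a choice whose $\pi$-pattern is not used by $g$ for that type.

Let $d(\tau)$ be the number of blocks of type $\tau$. First observe that a proper selection of type $\tau$ can be varied, keeping its size, to give at least $d(\tau)$ patterns. Suppose $\alpha\geq1$ blocks meet it, $\beta\geq1$ blocks are not contained in it, and $\gamma$ blocks have both properties. Keeping it, or trading one token for a token of another block, gives $1+\alpha\beta-\gamma\geq\alpha+\beta-\gamma=d(\tau)$ patterns.

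Let $U=\{\tau\mid d(\tau)<\kappa(\tau)\}$. Let $d\geq1$ be the least value of $d(\tau)$ on $U$, and let $S\subseteq U$ consist of the types attaining it. If the claim fails, each $\tau\in S$ has exactly $d$ patterns and more than $d$ choices. Two distinct choices then share a pattern. At a port where they differ, the selection is proper and its type $\tau'$ is in $U$. Varying this selection alone gives at least $d(\tau')\geq d$ patterns. Hence $\tau'\in S$, and $\tau$ has no other shape.

A proper selection of type $\tau''$ at another port raises the count to at least $d\cdot d(\tau'')$. So $d(\tau'')=1<\kappa(\tau'')$, and $\tau''\in S$. Thus $S$ is closed and (R2) applies, a contradiction. This proves the claim.

Let $\pi_0$ be the partition by types. We construct assignments $g_j$ and partitions $\pi_{j+1}=g_j(\pi_j)$, maintaining an assignment $g$ such that $g(\pi_j)$ refines $\pi_j$. Initially any assignment will do.

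If the refinement is strict, or all blocks are singletons, put $g_j=g$. Otherwise obtain $g_j$ by giving the choice from the claim to one token in a non-singleton block of that type. This splits that token off. In either case $g_j(\pi_{j+1})$ refines $g_j(\pi_j)=\pi_{j+1}$, so we can continue with $g_j$. For some $r\geq1$, all blocks of $\pi_r$ are singletons.

Take objects $(t,j)$, where $t$ is a token and $j$ is a layer modulo $r$. For $0\leq j<r$, give $(t,j+1)$ the successors in layer $j$ prescribed by $g_j(t)$. This is a model in which each object has the type of its token.

By induction on $j\leq r$, objects of layer $j$ that are $\mathcal P$-equivalent have tokens in the same block of $\pi_j$. So the objects of layer $r$, which is layer 0, are pairwise inequivalent. The assigned choices are distinct, so the same follows successively for every layer. All successors of an object lie in one layer, and Lemma 2.3 applies. □

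**Theorem 4.3** *For $\mathcal{ALCQI}$ knowledge bases and concepts without inverse roles, consistency and subsumption over forward identifiable models are EXPTIME-complete, with numbers in binary. The answers over finite and over unrestricted forward identifiable models coincide.*

*Proof.* By Lemmas 4.1 and 4.2, $C_0$ is consistent in either sense exactly when the procedure ends with $\kappa(\tau)>0$ for some $\tau$ containing $C_0$. Hardness follows from the reduction in Theorem 3.9. □

## 5. Descriptions That Omit One Inverse Role

In the two preceding sections, descriptions could follow every role used by the input. We now withhold one. Objects can then be counted through links that do not help to describe them, and identifiability bounds their number nonlinearly from both sides.

**Theorem 5.1** *Let* `link` *be a designated atomic role, and let $\Gamma$ contain all roles except $\mathtt{link}^-$. Consistency of an atomic concept over the finite $\Gamma$-identifiable models of an ALUNI knowledge base is undecidable, even if the number restrictions use only 0 and 1. The same holds if* `link` *is also removed from $\Gamma$.*

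*Proof.* Solvability of polynomial equations in the natural numbers is undecidable (Matiyasevich, 1970). Using new variables and the identity $(x+y)^2=x^2+2xy+y^2$, we may consider systems of equations $x=1$, $x+y=z$, and $x^2=y$, each with distinct variables.

The *sealed* concepts are `One` and, separately for each squaring equation, `Head`, `Tail`, and `Pair`. The *open* concepts are $X_x$ for each variable $x$, a concept $Z'$ for each sealed $Z$, and a concept `Copy` for each squaring equation. All are atomic and are declared pairwise disjoint.

Write $A_1+\dots+A_k\approx_P B_1+\dots+B_l$ for the inclusions

$$A_i\preceq\exists^{=1}P\sqcap\forall P.(B_1\sqcup\dots\sqcup B_l),\qquad B_j\preceq\exists^{=1}P^-\sqcap\forall P^-.(A_1\sqcup\dots\sqcup A_k).$$

They state that $P$ matches the two unions bijectively. Assert $Z'\approx_{\mathtt{link}}Z$ for each sealed $Z$. Using a new role each time, also assert:

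- $X_x\approx\mathtt{One}'$ for an equation $x=1$;
- $X_x+X_y\approx X_z$ for an equation $x+y=z$;
- $X_x\approx\mathtt{Head}'$, $\;X_y\approx\mathtt{Pair}'$, $\;\mathtt{Copy}\approx\mathtt{Tail}'$, and $X_y\approx\mathtt{Head}'+\mathtt{Tail}'+\mathtt{Copy}$ for an equation $x^2=y$.

For each equation $x^2=y$, add

$$\begin{aligned}
\mathtt{Head}&\preceq\exists^{\leq1}\mathtt{next}\sqcap\forall\mathtt{next}.\mathtt{Tail}\\
\mathtt{Tail}&\preceq\exists^{\leq1}\mathtt{next}\sqcap\forall\mathtt{next}.\mathtt{Tail}\sqcap\exists^{\leq1}\mathtt{next}^-\\
\mathtt{Pair}&\preceq\exists^{=1}\mathtt{fst}\sqcap\forall\mathtt{fst}.X_x\sqcap\exists^{=1}\mathtt{snd}\sqcap\forall\mathtt{snd}.X_x.
\end{aligned}$$

Finally, assert $Z\preceq\exists^{\leq0}R$ for each sealed $Z$ and each role $R$, atomic or inverse, that has not occurred in an inclusion with left-hand side $Z$. We show that `One` is consistent if and only if the system is solvable.

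"⇒" Take a finite $\Gamma$-identifiable model in which `One` is nonempty, and give each variable $x$ the value $\sharp X_x$. All instances of `One` are $\Gamma$-equivalent, so there is exactly one. The linear equations follow.

Consider an equation $x^2=y$, and put $k=\sharp X_x$. Two instances of `Pair` with the same components are $\Gamma$-equivalent. Hence $\sharp X_y=\sharp\mathtt{Pair}\leq k^2$.

The $k$ instances of `Head` start pairwise disjoint finite `next`-paths. No role in $\Gamma$ leads out of such a path, so paths of equal length would have $\Gamma$-equivalent heads. The lengths are therefore distinct, and $\sharp\mathtt{Tail}\geq0+1+\dots+(k-1)$. Hence $\sharp X_y=k+2\,\sharp\mathtt{Tail}\geq k^2$.

"⇐" Given a solution, take one instance of `One`, and give each $X_x$ as many instances as the value of $x$. For an equation $x^2=y$ in which $x$ has value $k$, take all $k^2$ pairs and paths of lengths $0,\dots,k-1$. The remaining open concepts can be given the sizes needed for all the bijections. Place all instances of open concepts on one further `next`-path, which no inclusion forbids.

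Objects in different atomic concepts are distinguished by those concepts. Instances of open concepts are distinguished by their distance from the end of their path, and pairs by their components. Heads and tails are distinguished by their distances from the two ends of their paths. None of these descriptions uses `link` or its inverse. □

## 6. Related Work

### 6.1 Identification in Class-Based Formalisms

The closest precedent is Lemma 4.7 of Calvanese et al. (1999), which removes duplicate tuples and from which we take the exchange operation. Schewe and Thalheim (1993) and Beeri and Thalheim (1999) argue that objects should be identifiable without identifiers, and develop notions of identifiability. Abiteboul and Van den Bussche (1995) and Kosky (1995) characterize when given objects or instances are indistinguishable. For functional roles, our $\mathcal P$-equivalence is essentially the deep equality studied there. Our question is whether a specification admits an instance in which such an equivalence is trivial.

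Identification constraints in description logics name the identifying roles or paths in advance (Calvanese, De Giacomo, & Lenzerini, 2001; Calvanese, De Giacomo, Lembo, Lenzerini, & Rosati, 2008). Borgida, Toman, and Weddell (2016) use concepts as referring expressions in query answers. Neither approach requires every object to be singled out by some concept of unrestricted depth.

### 6.2 Reasoning Techniques

Finite reasoning by linear constraints with repeated pruning follows Calvanese and Lenzerini (1994). Lutz, Sattler, and Tendera (2005) prove that ordinary finite reasoning in $\mathcal{ALCQI}$ is EXPTIME-complete. Their problem is the special case of that in Theorem 3.9 in which some atomic role is unconstrained.

Equivalence of objects is the equivalence computed by color refinement. Its connections with coverings and counting logics are classical (Angluin, 1980; Immerman & Lander, 1990), and Lemmas 2.3 and 3.2 are of this standard kind. Bollobás (1982) distinguishes the vertices of random graphs by counting the vertices at each distance. Lemma 3.6 adapts this idea to stars prescribed by a knowledge base.

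Counting subtrees up to a threshold comes from tree automata with constraints between siblings (Bogaert & Tison, 1992). Carayol, Löding, and Serre (2016) decide emptiness and cardinality for such automata on infinite binary trees. This is the nearest earlier result to Theorem 4.3, which concerns unordered successors, numbers in binary, and finite models. Those automata compare downward subtrees only, whereas Section 3 must also compare the branches that lead through predecessors.

The upper bound on `Pair` in Section 5 is the familiar effect of a two-attribute key (Arenas, Fan, & Libkin, 2008). Linear constraints together with inequalities $z\leq xy$ remain decidable (Givan, McAllester, Witty, & Kozen, 2002). Undecidability arises here because distinct path lengths supply the opposite inequality.

## 7. Conclusions

Requiring every object to have its own description changes the consequences of a class-based specification. It does not change the complexity of finite reasoning when descriptions may use all roles, or when inverse roles are absent altogether. Withholding a single inverse role from the descriptions makes finite reasoning undecidable.

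These results do not classify all sets $\Gamma$. In particular, we leave open forward identifiability for knowledge bases that use inverse roles. We also leave open the analogue of Theorem 3.9 for infinite models, and for descriptions limited to ALUNI concepts.
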